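# Negative Weights, Dimension and Mini-Batch Reuse: Minimax Rates for Stochastic Gradient Estimation of a Gaussian Posterior Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson-Romberg extrapolation improves the mean squared error (MSE) of Stochastic Gradient Langevin Dynamics from $K^{-2/3}$ to $K^{-4/5}$ after $K$ gradient evaluations. It does so by giving one chain a negative weight. We determine how much negativity such an improvement requires, and what can replace it.

We study covariance estimation for a centered Gaussian posterior in dimension $d$, with $K\le \mathrm e^d$. The mini-batch Hessians are well conditioned and have sub-Gaussian fluctuations of size $d^{-1/2}$. The error is the MSE of the variance in the worst fixed direction. If each mini-batch is used once, and the negative part of the estimate has expected trace at most $\delta d$, the minimax error is, up to constant factors,
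$$\frac{1}{K\min\{1,\ \delta+K/d+K^{-1/3}\}}.$$
The rate $K^{-4/5}$ is therefore attainable exactly when $\delta\gtrsim K^{-1/5}$ or $d\lesssim K^{6/5}$. If a mini-batch may be evaluated at several points, the trade-off disappears: a positive semidefinite estimator attains the optimal rate $K^{-1}$ in every dimension.

## 1 Introduction

Stochastic Gradient Markov Chain Monte Carlo methods approximate posterior expectations from gradients computed on mini-batches. The basic example is Stochastic Gradient Langevin Dynamics (SGLD) [2], whose MSE after $K$ steps is of order $K^{-2/3}$ [3, 4]. Durmus, Şimşekli, Moulines, Badeau and Richard [1] obtained the rate $K^{-4/5}$ by Richardson-Romberg (RR) extrapolation. Their algorithm, SGRRLD, combines two chains with weights $2$ and $-1$, and their first benchmark is the posterior covariance of a linear Gaussian model.

Two features of that work motivate this study. First, the output is a signed measure, so the estimated covariance may have negative eigenvalues. Second, the two chains may use correlated mini-batches, but this correlation plays no role in the limit theorem of [1]. We ask what each of these freedoms is worth to the best possible algorithm, when constants are not allowed to depend on the dimension.

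Several related results are known. Multilevel estimators, which are also signed, approach the rate $K^{-1}$ [5]. A second-order integrator with nonnegative weights still has a first-order bias caused by gradient noise [6]. Lower bounds for arbitrary algorithms have been proved for generating one sample in total variation [7, 8, 9]. In particular, [8] shows that heavy tails obstruct high-accuracy sampling, and gives a high-accuracy sampler for light tails whose cost grows with the dimension. The existence of nonnegative unbiased estimators is studied in [10]. None of these works gives the attainable MSE as a function of the allowed negativity.

In this paper, we obtain that function for well-conditioned Gaussian targets, with upper and lower bounds that match up to constants. When every mini-batch is used once, negativity $\delta$ and the ratio $K/d$ are interchangeable resources. The rate of SGRRLD can be reached with negativity of order $K^{-1/5}$, and in high dimension with no less. With constant negativity, as in SGRRLD, the optimal rate is $K^{-1}$. We then show that reusing mini-batches gives the rate $K^{-1}$ with no negativity at all.

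The lower bounds cover all adaptive algorithms, and extend to every class of problems that contains ours. The upper bounds are proved for Gaussian targets only.

## 2 Preliminaries

### 2.1 Stochastic Gradients in the Gaussian Model

Let $U(\theta)=\theta^\top H\theta/2$ on $\mathbb R^d$, so that the target is $\mathcal N(0,\Sigma)$ with $\Sigma=H^{-1}$. A mini-batch provides the gradient $\theta\mapsto\tilde H\theta$, where $\tilde H$ is a random symmetric matrix with mean $H$ and unknown law $\mathcal L$. Fix $\kappa\ge2$ and $\sigma\ge1$, and let $\mathcal P_d$ be the set of laws satisfying the following conditions.

**A1.** *Almost surely, $\kappa^{-1}\mathrm{Id}\preceq\tilde H\preceq\kappa\,\mathrm{Id}$.*

**A2.** *For all unit vectors $v,x$ and all $t\in\mathbb R$, $\ \mathbb E\exp\{t\,v^\top(\tilde H-H)x\}\le\exp\{\sigma^2t^2/(2d)\}$.*

Under A2, the gradient noise at a typical point, where $|\theta|\asymp\sqrt d$, is of order at most one in each direction. This is the scale found in linear regression with mini-batches of size proportional to $d$.

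Let $(\tilde H_i)_{i\ge1}$ be i.i.d. with law $\mathcal L$. A *query* is a pair $(i,x)$, and its answer is $\tilde H_ix$. An algorithm makes at most $K$ adaptive, possibly randomized, queries and returns a symmetric matrix $S$. It is called *fresh* if no index $i$ is used twice. Its *risk* is
$$\sup_{\mathcal L\in\mathcal P_d}\ \sup_{|v|=1}\ \mathbb E\big[\{v^\top(S-\Sigma)v\}^2\big].$$
This is the MSE criterion of [1], taken uniformly over the test functions $\langle v,\theta\rangle^2$. As usual for a sampler, the algorithm is not told the test function.

### 2.2 Richardson-Romberg Extrapolation and Negativity

Write $S=S_+-S_-$ for the decomposition into positive and negative spectral parts. The *negativity* of an algorithm is
$$\sup_{\mathcal L\in\mathcal P_d}\mathbb E[\operatorname{tr}S_-]/d .$$
If $S=\sum_ka_k\theta_k\theta_k^\top$, then $\operatorname{tr}S_-\le\sum_{a_k<0}|a_k||\theta_k|^2$. For iterates of typical size, the negativity is thus at most a constant times the total negative weight. Every method that returns a probability measure has negativity zero. Conversely, any $S\succeq0$ defines the probability measure $\mathcal N(0,S)$.

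In this model, SGLD is the recursion
$$\theta_{k+1}=(\mathrm{Id}-\gamma\tilde H_{k+1})\theta_k+\sqrt{2\gamma}\,Z_{k+1},\qquad\theta_0=0,\tag{1}$$
with i.i.d. standard Gaussian $Z_k$. Let $S^{(\gamma)}_n=n^{-1}\sum_{k=1}^n\theta_k\theta_k^\top$. SGRRLD returns $2S^{(\gamma/2)}_{2n}-S^{(\gamma)}_n$. Its rate holds uniformly in $d$.

**Proposition 1.** *Let $K\ge3$, $n=\lfloor K/3\rfloor$ and $\gamma=n^{-1/5}/\kappa$. With independent mini-batches, SGRRLD is a fresh algorithm with negativity at most $2\kappa$ and risk at most $CK^{-4/5}$, where $C$ depends only on $\kappa$.*

## 3 Two Covariance Estimators

Set $\tilde L=\mathrm{Id}-\tilde H/\kappa$, $L=\mathbb E\tilde L$ and $\rho=1-\kappa^{-2}$. Then $\|\tilde L\|\le\rho$ and $\Sigma=\kappa^{-1}(\mathrm{Id}-L)^{-1}$. We write $\tilde L_1,\tilde L_2,\dots$ for independent copies of $\tilde L$, and $N$ for an independent integer with $\mathbb P(N=j)=(1-\rho)\rho^j$, $j\ge0$.

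Both estimators use random probe vectors, as in [11], and random truncation of a series, as in [12]. Compensating for the covariance of the gradient noise is an idea from [13, 3].

### 3.1 Extrapolation in the Batch Size

Expand $\sqrt{(1+t)/(1-t)}=\sum_{k\ge0}c_kt^k$, where $0<c_k\le1$. With $R=\sum_kc_kL^k$, we have $\Sigma=(\mathrm{Id}+R^2)/(2\kappa)$.

Fix an integer $m\ge1$, and let $\ell\ge0$ be the least integer with $\rho^\ell\le1/m$. Define
$$B_k=c_k\tilde L_k\cdots\tilde L_1\quad(0\le k<\ell),\qquad B_\ell=\frac{c_{\ell+N}\,\tilde L_{\ell+N}\cdots\tilde L_1}{(1-\rho)\rho^N},$$
so that $\sum_{k\le\ell}\mathbb EB_k=R$. Put $m_k=\lceil m(k+1)^{-3}\rceil$ for $k<\ell$, and $m_\ell=1$.

One *probe* draws $z$ uniformly from $\{-1,1\}^d$, and independent copies $B_{ki},B'_{ki}$ of $B_k$ for $k\le\ell$ and $i\le m_k$. It computes
$$y=\sum_{k,i}\frac{(B_{ki}+B'_{ki})z}{2m_k},\qquad e_{ki}=\frac{(B_{ki}-B'_{ki})z}{2m_k},\qquad D=\sum_{k,i}e_{ki}e_{ki}^\top .$$
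Each mini-batch is queried once. With bars denoting averages over $r$ independent probes, the estimator is
$$S=\frac1{2\kappa}\Big(\mathrm{Id}+\overline{yy^\top}-\overline D\Big).\tag{2}$$
Subtracting $\overline D$ extrapolates to an infinite batch. This correction has trace $\mathcal O(d/m)$. Because it is spread over many directions, the identity term can absorb it when $d$ is not too large.

### 3.2 Noise Correction by Mini-Batch Reuse

Let $\gamma=1/(4\kappa^3)$. With $\tilde H$ independent of the other variables, define the symmetric matrices
$$V=\frac{\tilde L_N\cdots\tilde L_1+\tilde L_1\cdots\tilde L_N}{2\kappa(1-\rho)\rho^N},\qquad T=-\frac\gamma2\,\tilde HV\tilde H .$$
The chain (1) would have stationary covariance $\Sigma$ if $Z_k$ had covariance $\mathrm{Id}+\mathbb ET$. To generate such noise, define recursively
$$\Xi=\begin{cases}T/2&\text{with probability }7/8,\\ T/2-4(\Xi')^2&\text{with probability }1/8,\end{cases}\tag{3}$$
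where $\Xi'$ is an independent copy generated by the same rule. The recursion terminates almost surely.

Finally, let $p=(1-\gamma/\kappa)^2$ and $\mathbb P(J=j)=(1-p)p^j$, $j\ge0$. With $J$ and the mini-batches below independent of each other and of $\Xi$, set
$$F=\Big(\frac{2\gamma}{(1-p)p^J}\Big)^{1/2}(\mathrm{Id}-\gamma\tilde H_J)\cdots(\mathrm{Id}-\gamma\tilde H_1)(\mathrm{Id}+\Xi).\tag{4}$$
The estimator is the empirical second moment of independent copies of $FZ$, where $Z$ is standard Gaussian. Computing $FZ$ needs only gradient queries, some of which use the same mini-batch.

## 4 Minimax Analysis

Let $\mathcal R(K,d,\delta)$ be the infimum of the risk over algorithms with negativity at most $\delta$. Let $\mathcal R_{\rm fresh}(K,d,\delta)$ be the same infimum over fresh algorithms. Below, $c>0$ is absolute and $C$ depends only on $\kappa$ and $\sigma$. Complete proofs are given in the supplementary material.

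**Theorem 1.** *For all $d\ge1$, $1\le K\le\mathrm e^d$ and $\delta\ge0$,*
$$\frac{c}{K\min\{1,\delta+K/d+K^{-1/3}\}}\ \le\ \mathcal R_{\rm fresh}(K,d,\delta)\ \le\ \frac{C}{K\min\{1,\delta+K/d+K^{-1/3}\}} .$$

*Proof (Sketch).* The upper bound comes from three tunings of (2). For the lower bound, we draw $H$ at random and reduce the gradient noise along one hidden direction. Accuracy in that direction forces $S_+$ to put little weight on the noise vectors. Accuracy along the eigenvectors of $H$ forces $S$ to correlate with the conditional mean of $H$, which is built from those same vectors. A trace inequality then shows that $S$ has a large Frobenius norm, which spoils its accuracy in a random direction. $\square$

For $2/3<a\le1$, Theorem 1 shows that a fresh algorithm can have risk $\mathcal O(K^{-a})$ if and only if $\delta+K/d\gtrsim K^{a-1}$. The value $a=4/5$ gives the conditions stated in the abstract. For algorithms with no negativity, there are three regimes:

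| Dimension | $d\le K$ | $K\le d\le K^{4/3}$ | $d\ge K^{4/3}$ |
|---|---|---|---|
| Order of $\mathcal R_{\rm fresh}(K,d,0)$ | $K^{-1}$ | $d/K^2$ | $K^{-2/3}$ |

When $d\gg K^{6/5}$, no fresh method with nonnegative weights can therefore match Proposition 1, whatever the order of its integrator. Large ratios $d/K$ do occur in practice: the (non-Gaussian) matrix factorization experiments of [1] have $K\approx10^4$ and $d$ between about $10^5$ and $1.7\cdot10^6$.

We next allow mini-batches to be reused.

**Theorem 2.** *a) Under A1, the matrix (4) satisfies $\mathbb E[FF^\top]=\Sigma$ and $\|F\|^2\le3\kappa$. The number of queries needed to apply it to a vector has second moment at most $C$.*

*b) For all $d\ge1$, $1\le K\le\mathrm e^d$ and $\delta\ge0$, we have $c/K\le\mathcal R(K,d,\delta)\le C/K$.*

*Proof (Sketch).* The recursion (3) gives $\mathbb E(\mathrm{Id}+\Xi)^2=\mathrm{Id}+\mathbb ET$ exactly. Hence $\Sigma$ is the stationary covariance of the corrected chain, and (4) samples one term of its series expansion. The lower bound is a two-point argument. $\square$

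For positive semidefinite estimators and $d\ge K^{4/3}$, correlating the stochastic gradients is thus worth a factor of order $K^{1/3}$ in the MSE.

## 5 Conclusion

We determined the minimax rate of stochastic gradient covariance estimation for Gaussian targets under A1 and A2. With fresh mini-batches, the acceleration obtained in [1] requires negative weights in high dimension, and Theorem 1 gives the amount needed for every rate up to $K^{-1}$. Mini-batch reuse removes this requirement. We have not optimized the dependence on $\kappa$ and $\sigma$, and matching upper bounds for non-Gaussian targets are left for future work.

---

# Supplementary Material

## S1 Notation and Standard Facts

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Constants may change from line to line.

**(F1)** If $v$ is uniform on the unit sphere of $\mathbb R^n$ and $B$ is symmetric, then
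$$\mathbb E[v^\top Bv]=\frac{\operatorname{tr}B}{n},\qquad\mathbb E[(v^\top Bv)^2]=\frac{2\|B\|_F^2+(\operatorname{tr}B)^2}{n(n+2)} .$$
In particular, the variance of $v^\top Bv$ is at most $2\|B\|_F^2/n^2$.

**(F2)** Fix $\tau=1/120$. A *GOE matrix* $G$ is a symmetric $d\times d$ matrix with density proportional to $\exp\{-d\|G\|_F^2/(4\tau^2)\}$. For a fixed vector $x$,
$$Gx\sim\mathcal N\big(0,(\tau^2/d)(|x|^2\mathrm{Id}+xx^\top)\big).$$
For a fixed orthogonal projection $Q$, the matrices $QGQ$ and $G-QGQ$ are independent. For $t\ge0$ and a standard Gaussian $d\times K$ matrix $Z$, [14] gives
$$\mathbb P(\|G\|>\tau(2+t))\le2\mathrm e^{-dt^2/4},\qquad\mathbb P(\|Z\|>\sqrt d+\sqrt K+t)\le\mathrm e^{-t^2/2}.$$
In particular $\mathbb E\|G\|^2\le1$. The censored matrix $G^\flat=G\,\mathbb 1\{\|G\|\le1/12\}$ equals $G$ except with probability at most $2\mathrm e^{-16d}$. Its law is symmetric, so for $|v|,|x|\le1$,
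$$\mathbb E\exp(tv^\top G^\flat x)\le\mathbb E\cosh(tv^\top Gx)\le\exp(\tau^2t^2/d).$$

**(F3)** The squared Hellinger distance $h^2=\int(\sqrt p-\sqrt q)^2$ is at most the Kullback-Leibler divergence, and at most twice the total variation distance [15, Section 2.4]. Since $q\le2p+2(\sqrt p-\sqrt q)^2$, any variable $0\le\Phi\le1$ satisfies $\mathbb E_q\Phi\le2\mathbb E_p\Phi+2h^2$.

**(F4)** A random vector $e$ has *variance proxy* $s^2$ if $\mathbb E\exp\langle a,e\rangle\le\exp(s^2|a|^2/2)$ for all $a$. For $n$ independent such vectors and $t\ge n+d$,
$$\mathbb P\Big(\big\|\textstyle\sum_ie_ie_i^\top\big\|>32s^2t\Big)\le\mathrm e^{-t}.$$
This follows from $\mathbb E\exp\{\langle v,e_i\rangle^2/(4s^2)\}\le\sqrt2$ for unit $v$, Markov's inequality, and a union bound over a $1/4$-net of the sphere with at most $9^d$ points.

## S2 Lower Bounds

All constants in this section are absolute.

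### S2.1 Proof of the lower bounds in Theorems 1 and 2

Consider an algorithm with risk $\varepsilon^2$ and negativity at most $\delta$. Lemma S1 gives $\varepsilon^2\ge c/K$, which is the lower bound of Theorem 2.

Suppose that the algorithm is fresh, and put
$$\beta=\varepsilon+\delta+K/d .$$
It remains to show that $\varepsilon^2\ge c/\{K(\delta+K/d+K^{-1/3})\}$. Let $c_0$ be the constant of Lemma S2.

If $\beta>c_0$, then either $\varepsilon>c_0/2$, or $\delta+K/d>c_0/2$ and Lemma S1 suffices. If $\beta\le c_0$, Lemma S2 gives $K\varepsilon^3\ge c_0/2$ or $K\varepsilon^2(\delta+K/d)\ge c_0/2$. Each case implies the claim. $\square$

**Lemma S1.** *If $K\le\mathrm e^d$, every algorithm has risk at least $c/K$.*

*Proof.* Let $a=\tau/(2\sqrt K)$, and let $v$ be a coordinate vector. The laws of $\mathrm{Id}+G^\flat$ and $\mathrm{Id}+avv^\top+G^\flat$ belong to $\mathcal P_d$. Their values of $v^\top\Sigma v$ differ by at least $a/2$.

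First replace $G^\flat$ by $G$. We use the conditioning argument for matrix-vector queries found in [16]. By linearity, we may assume that each query $x$ is a unit vector orthogonal to the earlier queries to the same mini-batch. Let $Q$ project onto the orthogonal complement of those earlier queries.

By symmetry of $\tilde H$, the vector $(\mathrm{Id}-Q)\tilde Hx$ is already known. Applying (F2) successively, $Q\tilde Hx$ is conditionally Gaussian with mean $QHx$ and covariance $(\tau^2/d)(Q+xx^\top)$. This query therefore contributes at most $da^2\langle v,x\rangle^2/(2\tau^2)$ to the divergence between the two experiments.

Under the first law, the queries do not depend on $v$. Averaging over the $d$ coordinate vectors, we find one for which the total divergence is at most $Ka^2/(2\tau^2)=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Censoring adds at most $4K\mathrm e^{-16d}\le1/4$. Le Cam's two-point bound now gives a risk of at least $(a/4)^2/4$. $\square$

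### S2.2 Fresh algorithms

**Lemma S2.** *There is $c_0>0$ such that every fresh algorithm with $\beta\le c_0$ satisfies $K\varepsilon^2\beta\ge c_0$.*

*Proof.* We take $c_0$ small, so that $d$ is large and $K\le d/2$. Lemma S1 gives $\sqrt d\le C\varepsilon d$. We may assume that there are exactly $K$ queries, at unit vectors $x_1,\dots,x_K$. Write the $j$-th answer as $x_j-O_j$, and let $\omega$ be the internal randomness of the algorithm.

**Step 1: two models.** Let $w$ be uniform on the unit sphere and $P=\mathrm{Id}-ww^\top$. Let $A,G_j,G_j'$ be independent GOE matrices, independent of $w$. In the *true model*,
$$\tilde H_j=\mathrm{Id}-A^\flat-PG_j^\flat P-(G'_j)^\flat .$$
Given $(A,w)$, this law belongs to $\mathcal P_d$ by (F2), and $\Sigma=(\mathrm{Id}-A^\flat)^{-1}$.

In the *auxiliary model*, we keep $A$, $w$ and $\Sigma$, but the answers are defined by
$$O_j=Ax_j+\frac{\tau}{\sqrt d}(\zeta_j+\eta_jx_j)+G'_jx_j .$$
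Given $w$, the $\zeta_j\sim\mathcal N(0,P)$ and $\eta_j\sim\mathcal N(0,1)$ are independent of each other and of the remaining variables.

Let $\mathcal F$ be generated by $\omega$, $A$ and all $\zeta_j,\eta_j,G'_j$. In the auxiliary model, the queries and $S$ are $\mathcal F$-measurable. The law of $(w,\zeta_1,\dots,\zeta_K)$ is rotation invariant, and $w\perp\zeta_j$ for all $j$. Hence
$$\text{given }\mathcal F,\ w\text{ is uniform on the unit sphere of }\operatorname{span}(\zeta_1,\dots,\zeta_K)^\perp.\tag{S1}$$

We compare the auxiliary model with the true model without censoring. In both, given $(A,w,\omega)$ and the earlier answers, $O_j$ is Gaussian with mean $Ax_j$. Write $x=x_j$ and $t=\langle w,x\rangle^2$. The two covariances are $\tau^2/d$ times
$$P+\mathrm{Id}+2xx^\top\qquad\text{and}\qquad(1-t)P+Pxx^\top P+\mathrm{Id}+xx^\top .$$
Both matrices lie between $\mathrm{Id}$ and $4\,\mathrm{Id}$. Their difference $tP+xx^\top-Pxx^\top P$ has squared Frobenius norm at most $2dt^2+4t$. The conditional divergence is thus at most $C(dt^2+t)$. By (S1) and (F1), its expectation in the auxiliary model is at most $C/d$.

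By the chain rule, the divergence between the laws of $(A,w,\omega,O_1,\dots,O_K)$ is at most $CK/d$. Censoring changes this law by at most $(4K+2)\mathrm e^{-16d}$ in total variation. By (F3) and the triangle inequality for $h$, any function $0\le\Phi\le1$ of these variables satisfies
$$\mathbb E_{\rm aux}\Phi\le2\,\mathbb E_{\rm true}\Phi+CK/d.\tag{S2}$$

**Step 2: consequences of accuracy.** Put $\Delta=S-\Sigma$. In the true model, the risk bound applies conditionally on $(A,w)$. Averaging it over a uniform direction with (F1), summing over an eigenbasis of $A$, and applying it to $w$, we obtain
$$\mathbb E_{\rm true}\|\Delta\|_F^2\le\varepsilon^2d^2,\quad\mathbb E_{\rm true}|\operatorname{tr}\Delta|\le\varepsilon d,\quad\mathbb E_{\rm true}|\operatorname{tr}(A^\flat\Delta)|\le\varepsilon d,\quad\mathbb E_{\rm true}|w^\top\Delta w|\le\varepsilon.\tag{S3}$$

We have $\|\Sigma\|\le12/11$. When $A=A^\flat$, the identity $\lambda/(1-\lambda)=\lambda+\lambda^2/(1-\lambda)$ gives
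$$\operatorname{tr}(A\Sigma)\ge\operatorname{tr}A+\tfrac{12}{13}\|A\|_F^2 .$$
The right side exceeds $\frac34\tau^2d$ with probability tending to one as $d\to\infty$.

For a constant $\Lambda$, consider the event
$$\mathcal E=\{\|S\|_F\le\Lambda\varepsilon d,\ \ \operatorname{tr}S_-\le\Lambda\delta d,\ \ \operatorname{tr}S_+\le2d\},$$
which depends only on $S$. Given $\alpha>0$, choose $\Lambda$ large and then $c_0\le1/\Lambda$ small. By (S3), Markov's inequality and (S2), the event $\mathcal E\cap\{\operatorname{tr}(AS)\ge\tau^2d/2\}$ has auxiliary probability at least $1-\alpha$.

From now on, all expectations refer to the auxiliary model. On $\mathcal E$ we have $|\operatorname{tr}(AS)|\le3d\|A\|$. Fixing $\alpha$ small enough, the Cauchy-Schwarz inequality gives
$$\mathbb E[\mathbb 1_{\mathcal E}\operatorname{tr}(AS)]\ge(1-\alpha)\tau^2d/2-3d\sqrt\alpha\ge\tau^2d/4.\tag{S4}$$

**Step 3: the output puts little weight on the noise.** Let $Z$ have columns $\zeta_1,\dots,\zeta_K$, and let $\Pi$ project onto their span. By (S1) and (F1), the conditional mean of $w^\top\Delta w$ given $\mathcal F$ is
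$$b=\operatorname{tr}((\mathrm{Id}-\Pi)\Delta)/(d-K).$$
On $\mathcal E$, its conditional standard deviation is at most $C\|\Delta\|_F/d\le C\varepsilon$. Also on $\mathcal E$, both $|b|$ and $|\operatorname{tr}\Delta|/d$ are bounded by a constant. Therefore (S2) and (S3) give
$$\mathbb E[\mathbb 1_{\mathcal E}|b|]\le C\,\mathbb E[|w^\top\Delta w|\wedge1]+C\varepsilon\le C\beta,\qquad\mathbb E[\mathbb 1_{\mathcal E}|\operatorname{tr}\Delta|]\le C\beta d .$$
Since
$$\operatorname{tr}(\Pi S_+)\le\operatorname{tr}\Delta-(d-K)b+2K+\operatorname{tr}S_-,$$
we obtain $\mathbb E[\mathbb 1_{\mathcal E}\operatorname{tr}(\Pi S_+)]\le C\beta d$.

Now $ZZ^\top\preceq\|Z\|^2\Pi$. The matrix $Z$ is $P$ times a standard Gaussian matrix, so $\mathbb E(\|Z\|^2-9d)_+\le C$ by (F2). Using $\beta\ge1/d$, we conclude that
$$\mathbb E[\mathbb 1_{\mathcal E}\operatorname{tr}(Z^\top S_+Z)]\le9d\cdot C\beta d+2d\cdot C\le C\beta d^2.\tag{S5}$$

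**Step 4: the conditional mean of the Hessian.** Let $A_0=PAP$. The matrix $A-A_0$ is determined by $(w,Aw)$ and has Frobenius norm at most $\sqrt2\|A\|$.

Let $\mathcal G$ be generated by $w$, $Aw$, $\omega$, all $\eta_j,G'_j$, and the answers. Given the other variables in this list, observing the answers is equivalent to observing successively
$$O_j^0=A_0x_j+\tau\zeta_j/\sqrt d .$$
Each query is determined by the earlier observations. By (F2) and Bayes' formula, the conditional density of $A_0$ given $\mathcal G$, on symmetric matrices $B=PBP$, is proportional to
$$\exp\Big\{-\frac d{\tau^2}\Big(\frac14\|B\|_F^2+\frac12\sum_j|O^0_j-Bx_j|^2\Big)\Big\}.$$
This density is Gaussian, so its mean $M=\mathbb E[A_0\mid\mathcal G]$ maximizes the exponent. The first-order condition reads
$$M=YX^\top+XY^\top,$$
where $X$ has columns $Px_j$ and $Y$ has columns $O_j^0-Mx_j$. Thus $Y=(\tau/\sqrt d)\,\mathbb E[Z\mid\mathcal G]$ and $\|X\|_F^2\le K$.

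Since $S$ is $\mathcal G$-measurable, Jensen's inequality and (S5) give
$$\mathbb E\|M\|\le1,\qquad\mathbb E[\mathbb 1_{\mathcal E}\operatorname{tr}(Y^\top S_+Y)]\le C\beta d.\tag{S6}$$

**Step 5: conclusion.** In (S4), replacing $A$ by $A_0$ costs at most $C\varepsilon d$. We may then replace $A_0$ by $M$. Replacing $S$ by $S_+$ costs at most $C\delta d$. By Lemma S3 below with $B=S_+$, and by (S6), there is a constant $C_1$ such that, for every integer $r\ge0$,
$$1\le C_1\Big(\beta+\varepsilon\sqrt r+\sqrt{K\beta/(r+1)}\Big).$$
Take $c_0\le1/(3C_1)$ and $r=\lfloor(3C_1\varepsilon)^{-2}\rfloor$. The first two terms contribute at most $2/3$. Hence
$$K\beta\ge(r+1)(3C_1)^{-2}\ge(3C_1)^{-4}\varepsilon^{-2}.$$
Decreasing $c_0$ once more completes the proof. $\square$

**Lemma S3.** *Let $B\succeq0$ and $M=YX^\top+XY^\top$, with $\|X\|_F^2\le K$. For every integer $r\ge0$,*
$$\operatorname{tr}(BM)\le\sqrt{2r}\,\|B\|_F\|M\|+2\Big(\frac K{r+1}\operatorname{tr}(B)\operatorname{tr}(Y^\top BY)\Big)^{1/2}.$$

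*Proof.* By the singular value decomposition, $X=X_1+X_2$ with $\operatorname{rank}X_1\le r$ and $\|X_2\|^2\le K/(r+1)$. Set $W_i=B^{1/2}(YX_i^\top+X_iY^\top)B^{1/2}$. Let $Q$ project onto the range of $W_1$, which has dimension at most $2r$. Then
$$\operatorname{tr}(BM)=\operatorname{tr}(QB^{1/2}MB^{1/2})+\operatorname{tr}((\mathrm{Id}-Q)W_2).$$
The first term is at most $\|M\|\operatorname{tr}(QB)\le\sqrt{2r}\,\|M\|\|B\|_F$. The second is at most $2\|B^{1/2}Y\|_F\|B^{1/2}X_2\|_F$, and $\|B^{1/2}X_2\|_F^2\le\|X_2\|^2\operatorname{tr}B$. $\square$

## S3 Upper Bounds

Constants may now depend on $\kappa$ and $\sigma$. The default output $\mathrm{Id}$ has error at most $\kappa$ in every direction, so we may assume that $K$ exceeds any fixed constant. For both estimators, the number of queries is determined by auxiliary random variables drawn in advance. If it would exceed $K$, we return $\mathrm{Id}$.

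### S3.1 Proof of the upper bound in Theorem 1

We use (2) with $m\le\lceil K^{1/3}\rceil$.

**Cost.** A probe uses $2\sum_{k<\ell}km_k+2\ell+N+N'$ queries, where $N,N'$ are independent copies of $N$. Since $\ell\le C(1+\log m)$, this number has mean at most $C_2m$ and variance at most $C$. Take $r=\lfloor K/(2C_2m)\rfloor$, so that $rm\asymp K$. By Chebyshev's inequality, the budget is exceeded with probability at most $C/K$.

**Moments.** Given $z$, the summands of $y$ are independent. The sum and the difference of two i.i.d. vectors have the same covariance. Hence
$$\mathbb E[y\mid z]=Rz,\qquad\operatorname{Cov}(y\mid z)=\mathbb E[D\mid z].$$
It follows that $\mathbb E[yy^\top-D]=R^2$, so (2) is unbiased.

We have $\|B_k\|\le\rho^k$ for $k<\ell$, and $\|B_\ell\|\le\kappa^2/m$. Consequently,
$$\sum_{k,i}\frac{\|B_{ki}+B'_{ki}\|}{2m_k}\le C,\qquad\sum_{k,i}\frac{\|B_{ki}-B'_{ki}\|^2}{4m_k^2}\le\frac Cm .$$
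The vector $z$ is independent of these matrices, and satisfies $|z|^2=d$ and $\mathbb E\langle a,z\rangle^4\le3|a|^4$. By Minkowski's inequality, for every unit $v$,
$$\mathbb E\langle v,y\rangle^4\le C,\qquad\mathbb E(v^\top Dv)^2\le C/m^2,\qquad\operatorname{tr}D\le Cd/m.\tag{S7}$$
The risk of (2) is therefore at most $C/r+C/K\le Cm/K$.

**Norm of the correction.** We have the telescoping identity
$$(\tilde L_k\cdots\tilde L_1-L^k)z=\sum_{j=1}^kL^{k-j}(\tilde L_j-L)\tilde L_{j-1}\cdots\tilde L_1z .$$
Given $z$, this is a sum of martingale differences. By A2, each has conditional variance proxy at most $\sigma^2\rho^{2k-2}$. Thus, given the probe vectors, the $e_{ki}$ with $k<\ell$ are independent, with variance proxies at most
$$Ck\rho^{2k}/m_k^2\le C/m^2 .$$
There are at most $Crm$ of them over all probes.

The remaining $r$ vectors $e_{\ell1}$ are unconditionally independent. Each has the form $Bz$, with $B$ independent of $z$ and $\|B\|\le\kappa^2/m$, so it also has variance proxy $C/m^2$. Applying (F4) to each of the two families gives, with probability at least $1-2\mathrm e^{-r}$,
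$$\|\overline D\|\le C\,\frac{rm+d}{rm^2}\le\frac{C_3(1+d/K)}m.\tag{S8}$$

**Three tunings.** Each of the following choices has risk at most $Cm/K$.

1. If $\delta>0$, take $m=\lceil C_4/\delta\rceil$ and return (2). Since $\operatorname{tr}S_-\le\operatorname{tr}\overline D$, (S7) shows that the negativity is at most $\delta$ when $C_4$ is large.
2. Take $m=\lceil C_3(1+d/K)\rceil$. Return (2) if $\|\overline D\|\le1$, and $\mathrm{Id}$ otherwise. The output is positive semidefinite. By (S8), this modification adds at most $C\mathrm e^{-r}\le C/r$ to the risk.
3. Take $m=\lceil K^{1/3}\rceil$ and omit $\overline D$ from (2). The output is positive semidefinite. By (S7), the risk is at most $C(m/K+m^{-2})\le Cm/K$.

We use the choice with the smallest $m$. This value is at most $\lceil K^{1/3}\rceil$, and at most $C/\min\{1,\delta+K/d+K^{-1/3}\}$. $\square$

### S3.2 Proof of Theorem 2 a) and of the upper bound in b)

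We have $\mathbb EV=\kappa^{-1}\sum_jL^j=\Sigma$ and $\|V\|\le\kappa$. Hence
$$\mathbb ET=-\frac\gamma2\,\mathbb E[\tilde H\Sigma\tilde H],\qquad\|T\|\le\frac18 .$$
By induction on the depth of (3), $\Xi$ is symmetric and $\|\Xi\|\le1/16+4/64=1/8$. Taking expectations in (3) gives $2\mathbb E\Xi=\mathbb ET-\mathbb E\Xi^2$. Therefore $\mathbb E(\mathrm{Id}+\Xi)^2=\mathrm{Id}+\mathbb ET$.

Let $\mathcal T(B)=\mathbb E[(\mathrm{Id}-\gamma\tilde H)B(\mathrm{Id}-\gamma\tilde H)]$, so that $\|\mathcal T(B)\|\le p\|B\|$. Since $H\Sigma=\mathrm{Id}$,
$$\Sigma-\mathcal T(\Sigma)=2\gamma\,\mathrm{Id}-\gamma^2\,\mathbb E[\tilde H\Sigma\tilde H]=2\gamma\,\mathbb E(\mathrm{Id}+\Xi)^2 .$$
Iterating this identity yields
$$\Sigma=\sum_{j\ge0}\mathcal T^j\big(2\gamma\,\mathbb E(\mathrm{Id}+\Xi)^2\big)=\mathbb E[FF^\top].$$
As $1-p\ge\gamma/\kappa$, we also have $\|F\|^2\le2\kappa(9/8)^2\le3\kappa$.

Applying $T$ takes $2N+2$ queries. Level $j$ of (3) is present with probability $8^{-j}$, and its copy of $T$ is then applied $2^j$ times. The cost of applying $F$ thus has $L^2$ norm at most
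$$\|J\|_{L^2}+\|2N+2\|_{L^2}\sum_{j\ge0}2^j8^{-j/2}\le C .$$
This proves a).

For b), average $r\asymp K$ independent copies of $(FZ)(FZ)^\top$, with $r$ chosen so that the expected cost is at most $K/2$. The average is positive semidefinite and unbiased. Since $\mathbb E\langle v,FZ\rangle^4\le27\kappa^2$ for unit $v$, its MSE is at most $C/K$. By Chebyshev's inequality, the budget is exceeded with probability at most $C/K$, which adds at most $C/K$ to the risk. $\square$

## S4 Proof of Proposition 1

Consider (1) with $\gamma\le1/\kappa$ and $n\gamma\ge1/\kappa$. Given the mini-batches, the chain is centered Gaussian. Its covariances satisfy
$$\Sigma_{k+1}=(\mathrm{Id}-\gamma\tilde H_{k+1})\Sigma_k(\mathrm{Id}-\gamma\tilde H_{k+1})+2\gamma\,\mathrm{Id},\qquad\|\Sigma_k\|\le2\kappa .$$
For unit $v$, the conditional covariance of $\langle v,\theta_k\rangle$ and $\langle v,\theta_l\rangle$ is at most $2\kappa(1-\gamma/\kappa)^{|k-l|}$ in absolute value. The conditional variance of $v^\top S_n^{(\gamma)}v$ is therefore at most $C/(n\gamma)$.

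Changing one mini-batch changes the next $\Sigma_k$ by $\mathcal O(\gamma)$, and this change then decays by a factor $1-\gamma/\kappa$ per step. The conditional mean of $v^\top S_n^{(\gamma)}v$ thus changes by at most $C/n$. By the Efron-Stein inequality, its variance is at most $C/n$.

By contraction, $\|\mathbb ES_n^{(\gamma)}-\Sigma^{(\gamma)}\|\le C/(n\gamma)$, where $\Sigma^{(\gamma)}=\lim_k\mathbb E\Sigma_k$ solves
$$H\Sigma^{(\gamma)}+\Sigma^{(\gamma)}H=2\,\mathrm{Id}+\gamma\,\mathbb E[\tilde H\Sigma^{(\gamma)}\tilde H].$$
The inverse of $B\mapsto HB+BH$ is $\mathcal J(B)=\int_0^\infty\mathrm e^{-tH}B\mathrm e^{-tH}\,\mathrm dt$, which has norm at most $\kappa/2$. Substituting the equation into itself gives
$$\Sigma^{(\gamma)}=\Sigma+\gamma\,\mathcal J(\mathbb E[\tilde H\Sigma\tilde H])+\mathcal O(\gamma^2)$$
in operator norm, uniformly in $d$.

The linear term cancels in $2S_{2n}^{(\gamma/2)}-S_n^{(\gamma)}$. For any coupling of the Gaussian increments of the two chains, the risk is thus at most $C\{\gamma^4+1/(n\gamma)\}\le CK^{-4/5}$. Finally, $\mathbb E\operatorname{tr}S_-\le\mathbb E\operatorname{tr}S_n^{(\gamma)}\le2\kappa d$. $\square$
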